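# Certifying Diagonally Dominant Sparse PCA to Within (Slightly) Less Than a Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Cory-Wright and Pauphilet showed that the Gershgorin circle theorem bounds $k$-sparse PCA within a factor of two on diagonally dominant matrices. We study how far this can be improved. For $k\ge4$, the exact factor is $2-2/k$, and no bound that ignores the signs of the entries does better. Their semidefinite relaxation does better for large $k$: a new rounding method shows that it is within a factor $2-\Omega(1/\sqrt{\log k})$ on every scaled diagonally dominant matrix. Their greedy rounding of the same relaxation can capture an arbitrarily small fraction of the optimal variance, for every $k\geq 3$. We also give diagonally dominant instances on which the relaxation's ratio is at least $2-2^{-(1-o(1))\sqrt{\log_2\log_2k}}$. Over scaled diagonally dominant instances with $p$ features and $k\ge\delta p$, its worst ratio is $2-\Theta(\log\log(1/\delta)/\log(1/\delta))$ as $\delta\to0$. As a by-product, we approximate the smallest $k$-sparse eigenvalue of a diagonally dominant matrix within a factor $O(\sqrt{\log k})$, using $O(k)$ non-zero entries.

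**Keywords:** Sparse PCA, Diagonal Dominance, Integrality Gaps, Randomized Rounding

## 1 Introduction

A method that certifies the quality of a sparse principal component needs an upper bound on the variance any such component can explain, and a feasible solution close to that bound. Formally, given a covariance matrix $\Sigma\in S^p_+$ and an integer $k\ge2$, sparse principal component analysis (PCA) is the problem

$$\lambda_k(\Sigma):=\max_{x\in\mathbb R^p}\ x^\top\Sigma x\quad\text{s.t.}\quad\|x\|_2=1,\ \|x\|_0\le k.\tag{1}$$

The *ratio* of an upper bound is its value divided by $\lambda_k(\Sigma)$. We assume throughout that $\Sigma\ne0$.

Bertsimas, Cory-Wright and Pauphilet (2020), henceforth BCP, supply two kinds of bounds. The first comes from eigenvalue inclusion theorems. Its basic instance is the Gershgorin bound

$$G_k(\Sigma):=\max_{|S|\le k}\ \max_{i\in S}\ \sum_{j\in S}|\Sigma_{ij}|.$$

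The second is a convex relaxation. With $\mathcal X_k:=\{X\succeq0:\operatorname{tr}X=1,\ \|X\|_1\le k\}$, it reads

$$\mathcal P_k(\Sigma):=\max_{X\in\mathcal X_k,\ z\in[0,1]^p}\ \langle\Sigma,X\rangle\quad\text{s.t.}\quad e^\top z\le k,\quad\sum_jX_{ij}^2\le X_{ii}z_i\ \ \forall i\in[p].\tag{2}$$

BCP also impose $X_{ii}\le z_i$ and $|X_{ij}|\le z_i/2$ for $j\ne i$. Both follow from $X_{ii}z_i\ge X_{ii}^2+X_{ij}^2$. They obtain feasible solutions by *greedy rounding*, which takes the leading eigenvector on the $k$ features with the largest $z_i$.

Their worst-case guarantees concern one family of matrices. Call $\Sigma$ *scaled diagonally dominant* (SDD) if some vector $d>0$ satisfies

$$d_i\Sigma_{ii}\ge\sum_{j\ne i}d_j|\Sigma_{ij}|\quad\forall i\in[p],$$

and *diagonally dominant* (DD) if $d=e$ does. BCP (Section 2.4) prove that $G_k$ has ratio at most $1+\rho$, where $\rho:=\max_{i,j}d_i/d_j$. This is two on DD matrices. We ask how far below two one can go.

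### 1.1 Background and Literature Review

Three lines of work bear on this question.

**Eigenvalue Inclusion Bounds:** Berk and Bertsimas (2019) used Gershgorin discs to prune a branch-and-bound tree. BCP added Brauer's ovals of Cassini, and proved a factor of two for them on doubly diagonally dominant matrices. SDD matrices are the matrices of factor width at most two (Boman et al., 2005). On them, the elementary bound $2\max_i\Sigma_{ii}$ also has ratio at most two.

**Convex Relaxations:** The set $\mathcal X_k$ is due to d'Aspremont et al. (2007). For general covariance matrices, Chan et al. (2016) gave a $p^{1/3}$-factor algorithm, an unbounded integrality gap, and constant-factor hardness under the Small-Set Expansion hypothesis. Li and Xie (2020) bounded the ratio of a related relaxation by $\min\{k,p/k\}$. Del Pia and Zhou (2025) and Cifuentes and Li (2026) gave further, instance-dependent guarantees. To our knowledge, none of these results improves the factor of two on the DD class when $p\gg k$.

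**Graph Partitioning Methods:** The closest techniques concern the smallest sparse eigenvalue of a Laplacian, and allow $O(k)$ non-zero entries. Raghavendra, Steurer and Tetali (2010) lose a factor $O(\log(p/k))$ by Gaussian rounding, and also treat DD matrices. A second approach, due to Arora, Barak and Steurer (2010), uses random walks. It was refined by Oveis Gharan and Trevisan (2012), Kwok and Lau (2012), and O'Donnell and Witmer (2012), and at sparsity $O(k)$ it loses a factor $O(\log k)$ in the eigenvalue.

We borrow both techniques. What is new is a diagonal potential that allows them to be run in sequence, which reduces the loss to $O(\sqrt{\log k})$.

### 1.2 Contributions and Structure

Our main result is that Problem (2) beats the factor of two by a margin of order at least $1/\sqrt{\log k}$ on SDD matrices, although by no constant margin. The paper is organized as follows.

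- In Section 2, we find the exact ratio of the Gershgorin bound for $k\ge4$, and show that on DD matrices it is optimal among bounds that ignore signs. We also show that greedy rounding has no guarantee for $k\ge3$, even on DD matrices.
- In Section 3, we propose a two-stage rounding method and prove the improved guarantees.
- In Section 4, we prove lower bounds. They match Section 3 in order as a function of $k/p$. As a function of $k$ alone, a gap remains.
- In Section 5, we extend the method to smallest sparse eigenvalues of DD matrices.

**Notation:** We write $e$ for the all-ones vector, $e_i$ for a coordinate vector, and $J=ee^\top$. For a matrix $A$, $|A|$ is its entrywise absolute value, $\|A\|_1=\sum_{i,j}|A_{ij}|$, $\|A\|_\sigma$ is its spectral norm, and $A_S$ is a principal submatrix. Logarithms are natural unless marked. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. Running times assume exact real arithmetic, including eigendecompositions.

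## 2 Limits of the Existing Bounds and Rounding Method

### 2.1 The Exact Ratio of the Gershgorin Circle Theorem

Call a valid upper bound on $\lambda_k(\Sigma)$ *sign-blind* if it depends only on $|\Sigma|$ and $k$. The Gershgorin and Brauer bounds are sign-blind. So is BCP's *second-order cone version* of (2), in which $X\succeq0$ is replaced by $X_{ii}\ge0$ and $X_{ij}^2\le X_{ii}X_{jj}$, with no further cuts. Indeed, its feasible set is invariant under flipping the sign of an off-diagonal pair.

**Proposition 1.** *Let $k\ge4$, $\rho\ge1$ and $r=\min\{\rho,\sqrt k-1\}$. The largest ratio of $G_k$ over SDD matrices with scaling ratio at most $\rho$ is*

$$\frac{1+r}{1+r^2/(k-1)}.$$

*On DD matrices this equals $2-2/k$, and every sign-blind bound has ratio at least $2-2/k$ on some DD matrix.*

**Proof.** Fix $|S|\le k$ and $i\in S$ with $\Sigma_{ii}>0$. Put $t=\sum_{j\in S\setminus\{i\}}|\Sigma_{ij}|/\Sigma_{ii}\le\rho$. Since $\Sigma_S\succeq0$, Cauchy–Schwarz gives

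$$\lambda_{\max}(\Sigma_S)\,\Sigma_{ii}\ge(\Sigma_S^2)_{ii}\ge\Sigma_{ii}^2\Big(1+\frac{t^2}{k-1}\Big).$$

The row sum is $(1+t)\Sigma_{ii}$. The function $(1+t)/(1+t^2/(k-1))$ increases up to $t=\sqrt k-1$ and then decreases, which proves the upper bound.

For equality, take $p=k$, $\Sigma_{11}=1$, and $\Sigma_{1j}=\Sigma_{j1}=r/(k-1)$, $\Sigma_{jj}=r^2/(k-1)$ for $j>1$, with zeros elsewhere. This matrix is SDD with $d=(r,1,\dots,1)$. Its first row sums to $1+r$, and its leading eigenvalue is $1+r^2/(k-1)$.

Finally, the $k\times k$ matrices $I\pm(J-I)/(k-1)$ are DD and have the same absolute values. Their leading eigenvalues are $2$ and $k/(k-1)$. A sign-blind bound is at least $2$ on both. ∎

### 2.2 A Counterexample for Greedy Rounding

Problem (2) does use signs. However, greedy rounding cannot turn it into a guarantee.

**Theorem 2.** *Let $k\ge3$, $m=5k^2$ and $0<\eta\le1/(4k)$. Consider the DD matrix of order $2m$*

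$$\Sigma=\begin{pmatrix}I&\frac\eta mJ\\ \frac\eta mJ&\eta I\end{pmatrix}.$$

*Then $1\le\lambda_k(\Sigma)\le\mathcal P_k(\Sigma)\le1+\eta$. Problem (2) has a unique optimal solution, and greedy rounding of it explains variance $\eta$. The same holds for the second-order cone version of (2).*

**Remark.** The failure is not caused by tie-breaking or by a weak relaxation. Moreover, the $k$ selected features are worse than the best single feature by a factor $1/\eta$.

**Proof.** Let $\zeta_i(X)=\sum_jX_{ij}^2/X_{ii}$, with $\zeta_i=0$ on a zero row, and let $\zeta=\sum_i\zeta_i$. Each $\zeta_i$ is convex, and the $2\times2$ minors give $\zeta_i\le1$. Thus the constraints involving $z$ amount to $\zeta(X)\le k$.

Let $\mathcal A$ and $\mathcal B$ be the first and second blocks of features. Put $s=\operatorname{tr}X_{\mathcal B}$ and $\gamma=\frac1m\sum_{i\in\mathcal A,j\in\mathcal B}X_{ij}$. The objective is $1-(1-\eta)s+2\eta\gamma$.

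*The budget is tight.* Two applications of Cauchy–Schwarz give $s(\zeta(X)-1)\ge m\gamma^2$. Every feasible objective value is therefore at most

$$1-(1-\eta)s+2\eta\sqrt{(k-1)s/m}\ \le\ 1+\frac{(k-1)\eta^2}{m(1-\eta)}\ \le\ 1+\eta.\tag{3}$$

Now let $u=(e,\eta e)/\sqrt{m(1+\eta^2)}$ and $\theta=\frac{k(1+\eta^2)}{m(1+\eta)^2}$, and set

$$X^\circ=\theta uu^\top+\frac{1-\theta}{m-1}\begin{pmatrix}I-J/m&0\\0&0\end{pmatrix}.$$

This matrix is positive semidefinite, has trace one, and is entrywise non-negative. Hence $\|X^\circ\|_1=e^\top X^\circ e=k$. Its objective value is $1+\frac{k\eta^2}{m(1+\eta)}$, which exceeds the middle term of (3) because $(2k-1)\eta<1$.

It follows that any feasible $X$ with $\zeta(X)<k$ is improved by a small step towards $X^\circ$. So every optimal $X$ has $\zeta(X)=k$, which forces $z_i=\zeta_i(X)$. The same step from $e_1e_1^\top$ shows that the optimal value exceeds one. Thus $\gamma>0$ at every optimum.

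*The optimum is unique.* Let $X$ be optimal, and let $\bar X$ be its average over permutations within the two blocks. Then $\bar X$ is optimal, with positive cross-block entries and a positive diagonal.

Since $\zeta$ is constant between $X$ and $\bar X$, each $\zeta_i$ is affine there. By the equality case of Cauchy–Schwarz, row $i$ of $X$ is a multiple $c_i$ of row $i$ of $\bar X$. Symmetry gives $c_i=c_j$ for all $i\in\mathcal A$, $j\in\mathcal B$, and the trace constraint gives $X=\bar X$.

*The second block is selected.* The minors give $\gamma\le1/2$. Since the objective exceeds one, $s\le\eta/(1-\eta)\le1/11$. For $i\in\mathcal A$ we have $X_{ii}=(1-s)/m$. Permutation invariance and $\|X\|_1\le k$ give $|X_{ij}|\le k/(m(m-1))$ for $j\ne i$. Hence

$$\sum_{i\in\mathcal A}z_i\le1+\frac{2k^2m}{(1-s)(m-1)^2}<\frac32\le\frac k2.$$

The vector $z$ is constant on each block and sums to $k$, so it is strictly larger on $\mathcal B$. Greedy rounding therefore selects a submatrix equal to $\eta I$.

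We used only the $2\times2$ minors of a feasible $X$, so the proof covers both versions. ∎

## 3 A Two-Stage Rounding Method

A different rounding method does give a guarantee, with no dependence on $\rho$.

**Theorem 3.** *Let $\Sigma$ be SDD, $k\ge2$ and $X\in\mathcal X_k$. Then*

$$\langle\Sigma,X\rangle\le\Big(2-\frac c{\sqrt{\log k}}\Big)\lambda_k(\Sigma).\tag{4}$$

*If moreover $k\ge\delta p$ with $0<\delta\le1/16$, then*

$$\langle\Sigma,X\rangle\le\Big(2-c\,\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big)\lambda_k(\Sigma).\tag{5}$$

*In particular, both bounds apply to $\mathcal P_k(\Sigma)$. Given $X$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a $k$-sparse unit vector $x$ for which they hold with $x^\top\Sigma x$ in place of $\lambda_k(\Sigma)$.*

The main step converts $X$ into a random vector with small $\ell_1$ norm.

**Theorem 4.** *Let $A$ be symmetric with $\||A|\|_\sigma\le1$, and put $L=I-A$. Let $k\geq2$ and $\varepsilon>0$, and let $X\in\mathcal X_k$ satisfy $\langle L,X\rangle\le\varepsilon$. Assume one of the following:*

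1. *Every row of $|A|$ sums to at most one. In this case set $b=1$.*
2. *$\varepsilon\le1/2$. In this case set $b=4/\varepsilon$.*

*Put $\ell=\sqrt{\log k}+\log b$. Then Algorithm 1 below returns a random vector $y$ with*

$$\mathbb E\|y\|_2^2=1,\qquad\mathbb E\|y\|_1^2\le82k,\qquad\mathbb E\,y^\top Ly\le C\varepsilon\ell,\qquad\mathbb E\|y\|_2^4\le k^2e^{C\ell}.$$

**Remark.** The first stage runs a heat flow for time of order $\ell/\varepsilon$. Either it ends at the right sparsity with energy $O(\varepsilon\log k/\ell)$, or it reaches energy $O(\varepsilon)$ while overshooting the sparsity by a factor $e^{O(\ell)}$. The second stage removes this overshoot at an energy cost of $O(\varepsilon\ell)$. The two costs balance at $\ell=\sqrt{\log k}$.

Sections 3.1–3.3 work under the hypotheses of Theorem 4, so $0\preceq L\preceq2I$. We discard the features with $X_{ii}=0$, which preserves these hypotheses.

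### 3.1 A Potential and a Gaussian Reweighting

Put $w_i=\sqrt{X_{ii}}$ and $\Gamma_{ij}=X_{ij}^2/(w_iw_j)^2$. By the Schur product theorem, $\Gamma$ is a correlation matrix, and its entries lie in $[0,1]$. For $t\in[0,1]$ we have $t^2\le t$ and $1-t^2\le2(1-t)$. Therefore

$$\sum_{i,j}w_iw_j\Gamma_{ij}\le k,\qquad\sum_{i,j}|A_{ij}|w_iw_j(1-\Gamma_{ij})\le2\big(w^\top|A|w-\langle A,X\rangle\big)\le2\varepsilon.\tag{6}$$

Define a symmetric matrix $M$, a diagonal potential $W$, and a matrix $H$ by

$$M_{ij}=|A_{ij}|(1-\Gamma_{ij})+\frac\varepsilon k\Gamma_{ij},\qquad W_{ii}=\sum_jM_{ij}\frac{w_j}{w_i},\qquad H=L+W.$$

By (6) and the inequality $2|x_ix_j|\le x_i^2w_j/w_i+x_j^2w_i/w_j$,

$$\langle H,X\rangle\le4\varepsilon,\qquad\sum_{i,j}M_{ij}|x_ix_j|\le x^\top Wx\quad\forall x.\tag{7}$$

The next lemma shows that $X$ can be used to sparsify any vector with small potential.

**Lemma 5.** *Let $\tau\ge0$, $g\sim\mathcal N(0,\Gamma)$ and $\phi_i=\exp(\sqrt\tau g_i-\tau)$. For a fixed vector $x$, put $y_i=\phi_ix_i$. Then $\mathbb Ey_i^2=x_i^2$, and*

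$$\mathbb E\,y^\top Ly\le x^\top Lx+\tau x^\top Wx,\qquad\mathbb E\|y\|_1^2\le\frac k\varepsilon x^\top Wx+e^{-\tau}\|x\|_1^2,\qquad\mathbb E\|y\|_2^4\le e^{4\tau}\|x\|_2^4.$$

**Proof.** The Gaussian moment generating function gives $\mathbb E\phi_i^4=e^{4\tau}$ and $K_{ij}:=\mathbb E\phi_i\phi_j=e^{-\tau(1-\Gamma_{ij})}$. In particular $K_{ii}=1$. By convexity of the exponential,

$$0\le1-K_{ij}\le\tau(1-\Gamma_{ij}),\qquad K_{ij}\le\Gamma_{ij}+e^{-\tau}.\tag{8}$$

We have

$$\mathbb E\,y^\top Ly=x^\top Lx+\sum_{i,j}A_{ij}x_ix_j(1-K_{ij}),\qquad\mathbb E\|y\|_1^2=\sum_{i,j}|x_ix_j|K_{ij}.$$

The first two bounds follow from (7) and (8). The third follows from $\mathbb E\phi_i^2\phi_j^2\le e^{4\tau}$. ∎

### 3.2 Choosing the Seed of the Heat Flow

For a set $S$ of features, write $P_t=\exp(-tH_S)$. We pad vectors on $S$ with zeros.

**Lemma 6.** *One can compute in polynomial time a set $S$ and a probability vector $\pi$ on $S$ such that, for all $t\ge0$,*

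$$\sum_{i\in S}\pi_i\|P_te_i\|_1^2\le1,\qquad Z(t):=\sum_{i\in S}\pi_i\|P_te_i\|_2^2\ge\frac{e^{-80\varepsilon t}}{bk}.$$

**Proof.** We use three facts.

- For $a\ge1+\max_iW_{ii}$, we have $|aI-H_S|\le(a-1)I+|A_S|$ entrywise. Expanding $P_t=e^{-at}\exp(t(aI-H_S))$ as a power series gives $|P_t|\le e^{-t}\exp(t|A_S|)$ entrywise.
- Let $D$ be diagonal with $D_{ii}=\sum_j|X_{ij}|$. Then $\operatorname{tr}D\le k$. Also $X\preceq D$, because $D-X$ is DD.
- If $Y\succeq0$ has trace one, Jensen's inequality gives $\langle e^{-2tH_S},Y\rangle\ge e^{-2t\langle H_S,Y\rangle}$.

*Case 1.* Let $S$ contain all features, and set $\pi_i=D_{ii}/\operatorname{tr}D$. The first fact gives $\|P_te_i\|_1\le1$. The other two give

$$Z(t)=\frac{\langle P_{2t},D\rangle}{\operatorname{tr}D}\ge\frac{\langle P_{2t},X\rangle}k\ge\frac{e^{-8\varepsilon t}}k.$$

*Case 2.* We take $\pi$ uniform on a set $S$ to be chosen. For any $S$, the first fact gives $\||P_t|\|_\sigma\le1$. Hence $\sum_i\pi_i\|P_te_i\|_1^2=\||P_t|e\|_2^2/|S|\le1$.

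For $0<s<\lambda_{\max}(X)$, let $\Pi_s$ project onto the eigenvectors of $X$ with eigenvalue above $s$. Let $S_s=\{i:D_{ii}>\varepsilon s\}$. Then $\int\Pi_s\,ds=X$ and $\int|S_s|\,ds\le k/\varepsilon$. By averaging, some $s$ satisfies

$$\frac{\langle H,\Pi_s\rangle}{4\varepsilon}+\frac{\varepsilon|S_s|}k\le2r,\qquad\text{where }r=\operatorname{tr}\Pi_s\ge1.$$

There are only $O(p)$ distinct pairs $(\Pi_s,S_s)$ to check. Fix such an $s$ and put $S=S_s$.

Let $u$ be a unit vector in the range of $\Pi_s$, and let $v$ be its part outside $S$. From $s\,uu^\top\preceq X\preceq D$ we get $s\|v\|_2^4\le v^\top Dv\le\varepsilon s\|v\|_2^2$. Thus $\|v\|_2^2\le\varepsilon$. Since $0\preceq L\preceq2I$ and $W$ is diagonal and non-negative,

$$(u-v)^\top H(u-v)\le2u^\top Hu+4\varepsilon.$$

Sum these bounds over an orthonormal basis of the range. The matrix $Q=(\Pi_s)_S$ then satisfies

$$0\preceq Q\preceq I,\qquad\operatorname{tr}Q\ge r/2,\qquad\langle H_S,Q\rangle\le20\varepsilon r\le40\varepsilon\operatorname{tr}Q.$$

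Since $|S|\le2kr/\varepsilon$, the third fact gives

$$Z(t)=\frac{\operatorname{tr}P_{2t}}{|S|}\ge\frac{\langle P_{2t},Q\rangle}{|S|}\ge\frac\varepsilon{4k}e^{-80\varepsilon t}.\qquad∎$$

### 3.3 Combining the Two Stages

> **Algorithm 1: A two-stage rounding method**
>
> **Require:** $A$, $X$, $k$, $\varepsilon$ as in Theorem 4.
>
> 1. Form $\Gamma$ and $H$. Compute $S$ and $\pi$ by Lemma 6. Set $T=\ell/\varepsilon$.
> 2. If $Z(T)\ge1/k$, set $(t,\tau)=(T,0)$. Otherwise set $(t,\tau)=(2T,161\ell)$.
> 3. Draw $i\sim\pi$ and set $x=P_te_i/\sqrt{Z(t)}$.
> 4. Draw $g\sim\mathcal N(0,\Gamma)$ independently.
>
> **Return** $y$, where $y_j=\exp(\sqrt\tau g_j-\tau)\,x_j$.

**Proof of Theorem 4.** By Lemma 6, $\mathbb E\|x\|_2^2=1$ and $\mathbb E\|x\|_1^2\le1/Z(t)$. Since $H\succeq0$, also $\|x\|_2^2\le1/Z(t)$. Moreover,

$$\mathbb E\,x^\top Hx=R(t):=-\frac{Z'(t)}{2Z(t)}.$$

The function $Z$ is a non-negative combination of exponentials, so it is log-convex and $R$ is non-increasing. Also $Z(0)=1$.

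Suppose first that $Z(T)\ge1/k$. Then $y=x$ and $\mathbb E\|y\|_1^2\le k$. Furthermore,

$$\mathbb E\,y^\top Ly\le R(T)\le\frac1T\int_0^TR\le\frac{\log k}{2T}\le\frac{\varepsilon\ell}2.$$

Suppose instead that $Z(T)<1/k$. Lemma 6 gives $1/Z(2T)\le bke^{160\ell}\le ke^{161\ell}$. Hence

$$R(2T)\le\frac1T\int_T^{2T}R=\frac1{2T}\log\frac{Z(T)}{Z(2T)}\le81\varepsilon.$$

Since $\tau=161\ell\ge1$, Lemma 5 yields $\mathbb E\,y^\top Ly\le81\tau\varepsilon$ and $\mathbb E\|y\|_1^2\le81k+k$.

In both cases $1/Z(t)\le ke^{161\ell}$, so Lemma 5 also gives the fourth moment bound. ∎

### 3.4 Enforcing the Cardinality Constraint

We now return to an SDD matrix $\Sigma$, scaled so that $\max_i\Sigma_{ii}=1$. A coordinate vector then has value one. Write $\Sigma=\Delta+B$, where $\Delta$ is the diagonal part, and set $A=\Sigma-I$. Then

$$|A|d=(I-\Delta)d+|B|d\le d.$$

Hence $\||B|\|_\sigma\le\||A|\|_\sigma\le1$ and $\Sigma\preceq2I$. Also, $L=2I-\Sigma=(I-\Delta)+(I-B)$ is a sum of two positive semidefinite matrices.

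**Lemma 7.** *Let $y$ be a random vector with $\mathbb E\|y\|_2^2=1$ and $\mathbb E\|y\|_1^2\le ak$. Let $m\ge1$ be an integer and $0\le\beta\le1$. Suppose that*

$$\Psi:=\mathbb E\,y^\top By-\sqrt{a/m}-2m\big(\beta+\mathbb E\,y^\top(I-\Delta)y\big)>0.$$

*Form $x$ by keeping $k$ uniformly random entries among the $mk$ largest in magnitude, counting dummy zero entries if $p<mk$. Then $x^\top\Sigma x>(1+\beta)\|x\|_2^2$ with probability at least $\Psi^2/(16m^4\,\mathbb E\|y\|_2^4)$.*

**Proof.** Let $N=mk$, and let $\bar y$ keep the $N$ largest entries of $y$. Each discarded entry has magnitude at most $\|\bar y\|_1/N$, so

$$\|y-\bar y\|_2^2\le\frac{\|\bar y\|_1(\|y\|_1-\|\bar y\|_1)}N\le\frac{\|y\|_1^2}{4N}.$$

Since $\|B\|_\sigma\le1$, we get $\bar y^\top B\bar y\ge y^\top By-\|y\|_1\|y\|_2/\sqrt N$.

Put $U=x^\top\Sigma x-(1+\beta)\|x\|_2^2$. Averaging over the random subset gives

$$\mathbb E[U\mid y]=\frac{k(k-1)}{N(N-1)}\Big(\bar y^\top B\bar y-\frac{N-1}{k-1}\,\bar y^\top\big((1+\beta)I-\Delta\big)\bar y\Big).$$

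Using $(N-1)/(k-1)\le2m$ and Cauchy–Schwarz, we obtain $\mathbb EU\ge\Psi/(2m^2)$. Finally, $U\le2\|y\|_2^2$ implies $(\mathbb EU)^2\le4\Pr(U>0)\,\mathbb E\|y\|_2^4$. ∎

**Proof of Theorem 3.** For each bound we choose $\varepsilon\le\beta\le1$ and prove the ratio $2-\varepsilon$. If $\langle\Sigma,X\rangle\le2-\varepsilon$, a coordinate vector suffices. We may therefore assume $\langle L,X\rangle\le\varepsilon$. It then suffices to find a $k$-sparse unit vector of value at least $1+\beta$, because $2/(1+\beta)\le2-\varepsilon$.

*Proof of (4).* Let $\beta=10^{-4}$ and $\varepsilon=c/\sqrt{\log k}$, and apply Case 2 of Theorem 4. The product $\varepsilon\ell=c+\varepsilon\log(4/\varepsilon)$ tends to zero with $c$, uniformly in $k$. So for small enough $c$ we have $\mathbb E\,y^\top Ly\le\beta$.

This implies $\mathbb E\,y^\top By\ge1-\beta$ and $\mathbb E\,y^\top(I-\Delta)y\le\beta$. Lemma 7 applies with $a=82$ and $m=328$, since

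$$\Psi\ge1-\beta-\tfrac12-1312\beta>\tfrac13.$$

*Proof of (5).* Here only Gaussian rounding is needed, as in Raghavendra, Steurer and Tetali (2010). Let $h=\max\{h_0,\log(p/k)\}$ for a large constant $h_0$, and let $\varepsilon=\beta=(\log h)/(10h)$. Since $(\log h)/h$ decreases for $h\ge e$, this $\varepsilon$ is at least a constant multiple of $\log\log(1/\delta)/\log(1/\delta)$.

Draw $x\sim\mathcal N(0,X)$ and reweight it independently as in Lemma 5, with $\tau=h$. Then $\mathbb E\|y\|_2^2=1$ and $\mathbb E\,y^\top(I-\Delta)y\le\varepsilon$. By (6) and (8),

$$\mathbb E\|y\|_1^2\le\sum_{i,j}w_iw_jK_{ij}\le k+e^{-h}p\le2k.$$

Put $q_{ij}=|B_{ij}|w_iw_j\ge B_{ij}X_{ij}$ and $q=\sum_{i,j}q_{ij}\le1$. Since $K_{ij}\le1$,

$$\mathbb E\,y^\top By=\sum_{i,j}B_{ij}X_{ij}K_{ij}\ge\Big(\sum_{i,j}q_{ij}K_{ij}+1-q\Big)-\big(1-\langle B,X\rangle\big)\ge e^{-2h\varepsilon}-\varepsilon.$$

The last step uses (6) and Jensen's inequality with weights $q_{ij}$ and $1-q$. Lemma 7 applies with $a=2$ and $m=\lceil\sqrt h\rceil$, since for large $h_0$,

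$$\Psi\ge h^{-1/5}-\sqrt2\,h^{-1/4}-(4m+1)\varepsilon\ge\tfrac12h^{-1/5}.$$

*Running time.* The moment $\mathbb E\|y\|_2^4$ is at most $k^2e^{O(\sqrt{\log k})}$ in the first case and $3e^{4h}$ in the second. Each trial thus succeeds with probability $1/\operatorname{poly}(p)$. We repeat polynomially many times and keep the best vector. ∎

## 4 Lower Bounds for the Semidefinite Relaxation

### 4.1 An Unconditional Lower Bound

We now show that the margins in Theorem 3 must tend to zero. The instances come from the short code graph of Barak et al. (2012), which Chan et al. (2016) used against the relaxation $\mathcal X_k$. We choose its parameters for the DD setting and check BCP's additional constraints.

**Theorem 8.** *Let $r\ge2$ and $k$ be integers with $\log_2\log_2k\ge r(r+3)$. There is a DD matrix $\Sigma$, with non-negative entries and constant diagonal, such that*

$$\frac kp\ge2^{-2^{r+1}},\qquad\frac{\mathcal P_k(\Sigma)}{\lambda_k(\Sigma)}\ge2-Cr2^{-r}.$$

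**Remark.** Taking $r=\lfloor\sqrt{\log_2\log_2k}\rfloor-2$ gives a ratio of at least $2-2^{-(1-o(1))\sqrt{\log_2\log_2k}}$. Taking instead the largest $r$ with $2^{-2^{r+1}}\ge\delta$ shows that (5) is optimal as $\delta\to0$, up to the value of $c$.

The proof uses two published results.

- **Reed–Muller testing** (Bhattacharyya et al., 2010). Suppose $\alpha:\mathbb F_2^n\to\mathbb F_2$ has relative Hamming distance $\theta$ from the polynomials of degree at most $j<n$. Then its sum over a uniformly random affine subspace of dimension $j+1$ is non-zero with probability at least $c\min\{2^j\theta,1\}$.
- **Bonami's inequality** (see O'Donnell, 2014, Chapter 9). A polynomial $f$ of degree at most $j$ in independent uniform signs satisfies $\mathbb Ef^4\le9^j(\mathbb Ef^2)^2$.

**Proof.** *Construction.* Let $n=2^{r+2}$ and $N=2^n$. Let $\mathcal V$ be the space of polynomial functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $r$. Its dual code consists of the polynomials of degree at most $n-r-1$, and has minimum distance $2^{r+1}$.

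Let $\mathcal T$ be the random walk on $\mathcal V$ that adds the indicator of a uniformly random affine subspace $F$ of codimension $r$. Its eigenvectors are the characters

$$\chi_\alpha(u)=(-1)^{\sum_a\alpha(a)u(a)},$$

where $\alpha$ is taken modulo the dual code. The eigenvalue of $\chi_\alpha$ is $1-2\omega(\alpha)$, where $\omega(\alpha)=\Pr(\sum_{a\in F}\alpha(a)\neq0)$.

Let $|\alpha|$ be the smallest Hamming weight in the coset of $\alpha$. If $|\alpha|=1$, then $\omega(\alpha)=2^{-r}$. If $|\alpha|>2^{r-2}$, the testing theorem gives $\omega(\alpha)\ge c_0$ for an absolute constant $c_0>0$.

Put $k_0=|\mathcal V|/\sqrt N$. Since $\log_2|\mathcal V|\le(n+1)^r\le2^{r(r+3)}$, we have $k_0\le k$. With $m=\lfloor k/k_0\rfloor$ and $s=r/c_0$, define

$$A=\exp(-s(I-\mathcal T))\otimes\frac{J_m}m,\qquad\Sigma=I+A,\qquad p=m|\mathcal V|.$$

The matrix $A$ is symmetric and stochastic with constant diagonal, so $\Sigma$ has the stated form. Also $N^{-1/2}\le k/p\le2N^{-1/2}$, where $N^{-1/2}=2^{-2^{r+1}}$.

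We extend characters to be constant across the $m$ copies. Then $A\chi_\alpha=e^{-2s\omega(\alpha)}\chi_\alpha$, and $A$ vanishes on the orthogonal complement of the characters.

*The relaxation is large.* Let $\Pi$ project onto the $N$ characters with $|\alpha|=1$. Take $X=\Pi/N$ and $z_i=k/p$. Then $X\succeq0$ and $X_{ii}=1/p$. Furthermore,

$$\|X\|_1\le p\|X\|_F=\frac p{\sqrt N}\le k,\qquad\sum_jX_{ij}^2=\frac{X_{ii}}N\le X_{ii}z_i.$$

Thus $(X,z)$ is feasible, and $\mathcal P_k(\Sigma)\ge1+e^{-2s2^{-r}}\ge2-2s2^{-r}$.

*The optimum is small.* In this step, norms refer to the uniform probability measure on the features. Let $x$ be $k$-sparse, and let $f$ be its projection onto the characters with $|\alpha|\le j:=2^{r-2}$.

The function $f$ is a polynomial of degree at most $j$ in the signs $(-1)^{u(a)}$. These signs are $4j$-wise independent, because the dual distance exceeds $4j$. So Bonami's inequality applies, and with Hölder's inequality it gives

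$$\|f\|_2^2=\langle f,x\rangle\le\|f\|_4\|x\|_{4/3}\le3^{j/2}\|f\|_2\,(k/p)^{1/4}\|x\|_2.$$

Hence

$$\frac{\|f\|_2^2}{\|x\|_2^2}\le\sqrt2\cdot3^{2^{r-2}}\,2^{-2^r}\le2\cdot2^{-r}.$$

All remaining eigenvalues of $A$ are at most $e^{-2r}$. Therefore $\lambda_k(\Sigma)\le1+3\cdot2^{-r}$, which proves the theorem. ∎

**Remark.** The same point survives BCP's doubly non-negative relaxation (their Appendix A). Take their matrix variable $Z$ to be the second moment matrix of the indicator of a uniformly random $k$-subset. For $i\neq j$ we then have $Z_{ij}\ge1/(2N)\ge2/p\ge2|X_{ij}|$, as required.

### 4.2 A Conditional Lower Bound for All Methods

The *conductance* of a vertex set $S$ in a regular graph is the probability that a random walk started uniformly in $S$ leaves it in one step. We use the Small-Set Expansion hypothesis (Raghavendra and Steurer, 2010) in the following form. For every $\eta>0$ there is a $\delta>0$ for which it is NP-hard to distinguish two kinds of regular graphs on $p$ vertices:

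- some non-empty set of at most $\delta p$ vertices has conductance at most $\eta$;
- every such set has conductance at least $1-\eta$.

The next observation specializes the argument of Chan et al. (2016). We include it for completeness.

**Proposition 9.** *Under this hypothesis, for every fixed $\varepsilon\in(0,1)$ it is NP-hard to approximate $\lambda_k$ within a factor $2-\varepsilon$ on DD matrices.*

**Proof.** Let $A$ be the normalized adjacency matrix, $\Sigma=I+A$ and $k=\lfloor\delta p\rfloor$. In the first case, an indicator vector gives $\lambda_k(\Sigma)\ge2-\eta$.

In the second case, let $x$ be a $k$-sparse unit vector. Integrating over the level sets of $x_i^2$ gives $\sum_{i,j}A_{ij}\min\{x_i^2,x_j^2\}\le\eta$. Also $\sum_{i,j}A_{ij}\max\{x_i^2,x_j^2\}\le2$. By Cauchy–Schwarz, $\lambda_k(\Sigma)\le1+\sqrt{2\eta}$. Now take $\eta$ small. ∎

### 4.3 Summary of the Bounds

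The table gives the worst-case margin, that is, two minus the worst ratio, on DD matrices.

| Upper bound | Range | Margin |
|---|---|---|
| Gershgorin, or the best sign-blind bound | $k\ge4$ | exactly $2/k$ |
| Problem (2) | $k\to\infty$, any $p$ | between $\Omega(1/\sqrt{\log k})$ and $2^{-(1-o(1))\sqrt{\log_2\log_2k}}$ |
| Problem (2) | $k\ge\delta p$, $\delta\to0$ | $\Theta(\log\log(1/\delta)/\log(1/\delta))$ |

We have not closed the gap in the second row. We have also not optimized constants, so the advantage over Gershgorin's bound is asymptotic.

## 5 An Extension to Smallest Sparse Eigenvalues

We conclude with a consequence of Case 1 of Theorem 4. For a symmetric DD matrix $L$, let $\mu_k(L)$ be the minimum of $x^\top Lx$ over $k$-sparse unit vectors. Its relaxation is $\nu_k(L):=\min_{X\in\mathcal X_k}\langle L,X\rangle\le\mu_k(L)$.

**Corollary 10.** *For every symmetric DD matrix $L$ and every $k\ge2$,*

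$$\mu_{328k}(L)\le C\sqrt{\log k}\;\nu_k(L).$$

*Given $\varepsilon>0$ and $X\in\mathcal X_k$ with $\langle L,X\rangle\le\varepsilon$, a $328k$-sparse unit vector of value at most $C\varepsilon\sqrt{\log k}$ can be found in randomized polynomial time.*

**Proof.** Scale $L$ so that $L_{ii}\le1$ for all $i$, and put $A=I-L$. The rows of $|A|$ sum to at most one, and

$$x^\top Lx=\frac12\sum_{i,j}|A_{ij}|\big(x_i-\operatorname{sign}(A_{ij})x_j\big)^2+\sum_i\Big(1-\sum_j|A_{ij}|\Big)x_i^2.$$

Applying an odd $1$-Lipschitz map to each coordinate therefore cannot increase this form.

Draw $y$ from Theorem 4, and let $\kappa=O(\varepsilon\sqrt{\log k})$ be its bound on $\mathbb E\,y^\top Ly$. Set

$$x_i=\operatorname{sign}(y_i)\max\Big\{|y_i|-\frac{\|y\|_1}{328k},\,0\Big\}.$$

Then $\|x\|_0\le328k$ and $\mathbb E\,x^\top Lx\le\kappa$. Also $\mathbb E\|x\|_2^2\ge1-2\,\mathbb E\|y\|_1^2/(328k)\ge1/2$.

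The variable $U=\|x\|_2^2-x^\top Lx/(4\kappa)$ satisfies $\mathbb EU\ge1/4$ and $U\le\|y\|_2^2$. Hence $U>0$ with probability at least $1/(16\,\mathbb E\|y\|_2^4)\geq1/\operatorname{poly}(k)$. On that event, $x$ has Rayleigh quotient below $4\kappa$. The first claim follows by taking $X$ optimal and letting $\varepsilon$ decrease to $\nu_k(L)$. ∎

**Remark.** Suppose a regular graph has a set of at most $k$ vertices with conductance $\varphi$. Apply Corollary 10 to its normalized Laplacian, followed by Cheeger's sweep. This yields a set of $O(k)$ vertices with conductance $O(\sqrt\varphi\,(\log k)^{1/4})$.

At that size, the random walk and Gaussian methods of Section 1.1 give $O(\sqrt{\varphi\min\{\log k,\log(p/k)\}})$. For $k=\sqrt p$, for example, the loss falls from $(\log p)^{1/2}$ to $(\log p)^{1/4}$. The guarantee $O(\varphi\sqrt{\log p\log(p/k)})$ of Bansal et al. (2011) remains better when $\varphi$ is very small.
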